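# THE EXACT ORDER OF CONTACT OF THE CONTROL CONE IN SECOND-ORDER CONDITIONS FOR OPTIMAL IMPULSIVE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second-order conditions of Arutyunov and Pereira account for the cone constraining the control measure through its curvature. We show that curvature does not determine whether the cost decreases at a quadratic rate, and we find the order of contact that does. Let the reference measure give mass at least $cs^D$ to intervals of radius $s$ centred on its support. Put $p=(2-D)/(1-D)$ if $D\le1/2$, and $p=2D+2$ otherwise. For normal processes, under Lipschitz assumptions and a strict maximum condition, two cones that agree up to $o(r^p)$ within distance $r$ of the reference directions give the same answer, the rate being measured in a quadratic order defined below. Examples show, for every $D\ge0$, that agreement up to $O(r^p)$ is not enough. For normal processes whose measure obeys a power law at a point, we also derive a necessary condition containing the coefficient of order $p$. Its constant is attained on polynomial problems for each integer $D\ge3$.

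**Keywords:** Second-order necessary conditions, optimal impulsive control, curvature, order of contact

## 1. INTRODUCTION

In this article, we determine how much of the shape of the control cone must be known in order to test an impulsive control process to second order. We work with the problem of (Arutyunov and Pereira, 2005), posed on the unit interval:

$$
\begin{aligned}
(P)\quad&\text{Minimize } e^0(x_0,x(1))\\
&\text{subject to } dx=f(t,x,u)\,dt+G(t)\,d\mu,\\
&\qquad e^1(x_0,x(1))\le0,\quad e^2(x_0,x(1))=0,\quad \mu\in\mathcal M .
\end{aligned}
$$

Here $u$ is bounded and measurable, and $\mathcal M$ consists of the Borel measures on $[0,1]$ with values in a closed, convex, pointed cone $M\subset R^k$. We keep the assumptions of that paper:

- The functions $e^i$ are of class $C^2$, and $G$ is continuous.
- The function $f$ is of class $C^2$ in $(x,u)$. Together with these derivatives, it is measurable in $t$ and bounded on bounded sets.

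Arutyunov and Pereira strengthened the conditions of (Arutyunov *et al.*, 2003) by a term that measures the curvature of $\mathcal M$. Such terms go back to (Kawasaki, 1988), and the underlying extremum principle is proved in (Arutyunov and Pereira, 2006). For second-order regular sets in finite dimension, they close the gap between necessary and sufficient conditions (Bonnans *et al.*, 1999). One might therefore expect the second-order shape of $M$ to be all that matters.

We show that the relevant order depends on the dimension $D$ of the reference measure. It equals

$$
p(D)=\begin{cases}\dfrac{2-D}{1-D},&0\le D\le 1/2,\\[2mm] 2D+2,&D\ge1/2.\end{cases}\tag{1}
$$

This is $2$ for finitely many impulses, about $3.26$ for the Cantor measure, and $4$ for Lebesgue measure. It is unbounded over problems with polynomial data. The lower bound is given by examples in which, for $D>0$, the conditions of Arutyunov and Pereira hold with a coercive form. The matching upper bound is proved for normal processes under hypotheses (H1)–(H3) below.

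The closest earlier work known to us concerns variations that concentrate. Christof and Wachsmuth (2018) define an abstract curvature functional by weak-star limits, and show that it can be nonzero for bang-bang controls under box constraints. Wachsmuth and Walter (2024) obtain no-gap conditions in spaces of measures at finite sums of Dirac measures, where moving the atoms produces curvature. In the theory of singular extremals, third-order terms of the Lagrangian can enter conditions of quadratic order (Dmitruk, 1987). We take from that theory the use of the primitive of the control, and from (Levitin *et al.*, 1978) the notion of necessity with respect to an order. To our knowledge, the order of contact required of the cone has not been studied.

The proofs rest on one balance. Turning a mass $\eta$ so as to obtain a transversal displacement $\varepsilon$ costs $\varepsilon^p/\eta^{p-1}$ when the cone is flat to order $p$. At a price of order $\varepsilon^2$, one can either spread the displacement over a mass $\varepsilon^D$, or gather a mass $\varepsilon^{2D/(2D+1)}$ into an impulse. The larger of these masses gives (1).

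Section 2 contains the definitions. In section 3, we state and prove the results, reducing the upper bound to an approximation principle for measures. That principle is proved in section 4.

## 2. PRELIMINARY DEFINITIONS

The letters $c,C$ denote positive constants, and indices of sequences are omitted. We put $B(t,s)=[t-s,t+s]\cap[0,1]$ and write $\delta_t$ for the Dirac measure. For a measure $\nu$, let $\|\nu\|$ be its total variation norm, and let

$$|\nu|_w^2=\int_0^1|\nu([0,t])|^2dt+|\nu([0,1])|^2 .$$

For Lipschitz $g$, integration by parts gives

$$\Big|\int g\,d\nu\Big|\le\big(|g(1)|+\|\dot g\|_{L_2}\big)|\nu|_w.\tag{2}$$

A *process* is a triple $y=(x_0,u,\mu)$. Its trajectory is $x(t)=x_0+\int_0^tf\,ds+\int_{[0,t]}G\,d\mu$, its cost is $J(y)$, and its vector of constraint values $(e^1,e^2)$ is $F(y)$. We put $|y|_w=|x_0|+\|u\|_{L_2}+|\mu|_w$.

Fix an admissible process $y^*$ at which all inequality constraints are active. We write $y\to y^*$ if $x_0\to x_0^*$, $\|\mu-\mu^*\|\to0$, and $u\to u^*$ within a finite-dimensional subspace of $L_\infty$. This is the convergence behind the local minima of Arutyunov and Pereira.

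The process $y^*$ is *normal* if the derivative of $F$ in $(x_0,u)$ is onto. In their notation, this is the case $d=0$. The multiplier is then unique up to scale, and we write

$$l=e^0+\langle\lambda^1,e^1\rangle+\langle\lambda^2,e^2\rangle,\qquad H=\langle\psi,f\rangle,\qquad q=-G^T\psi .$$

The *local maximum principle* requires $\lambda^1\ge0$ and, along $y^*$,

$$-\dot\psi=H_x,\quad \psi(0)=l_{x_0},\quad\psi(1)=-l_{x(1)},\quad H_u=0,$$
$$\langle q(t),v\rangle\ge0\ \text{ for all } t \text{ and } v\in M,\qquad \int q\,d\mu^*=0 .$$

A measure $\delta\mu$ is *tangent* if $\mathcal M$ contains measures $\mu^*+\varepsilon\,\delta\mu+o(\varepsilon)$ for some sequence $\varepsilon\downarrow0$. We write $\nu\in O^2(\delta\mu)$ if it contains measures

$$\mu^\varepsilon=\mu^*+\varepsilon\,\delta\mu+\tfrac12\varepsilon^2\nu+o(\varepsilon^2).\tag{3}$$

In both cases, the measures are to lie in a finite-dimensional subspace.

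A variation $h=(\xi,\delta u,\delta\mu)$, with linearized trajectory $\delta x$, satisfies the *endpoint conditions* if the linearizations of $e^0,e^1$ are nonpositive on it and that of $e^2$ vanishes. It is *critical* if, in addition, $\delta\mu$ is tangent. Put

$$\Omega(h)=l''[(\xi,\delta x(1))]^2-\int_0^1H''[(\delta x,\delta u)]^2dt,$$

where $H''$ is the Hessian in $(x,u)$. For a normal process, Theorem 2 of (Arutyunov and Pereira, 2005), with the sign of the curvature term taken from their Theorem 3, reads

$$\Omega(h)+\int q\,d\nu\ge0\quad\text{for all critical } h \text{ and all }\nu\in O^2(\delta\mu).\tag{AP}$$

For critical $h$ we have $\int q\,d\delta\mu=0$. Hence the curvature term is $\lim2\varepsilon^{-2}\int q\,d\mu^\varepsilon$, and it is nonnegative.

We use the following hypotheses.

- **(H1)** The process $y^*$ is normal and satisfies the local maximum principle, and $G$ is Lipschitz. Moreover $\mu^*=\omega\rho$, where $\omega:[0,1]\to R^k\setminus\{0\}$ is Lipschitz and $\rho\ne0$ is a nonnegative measure with support $Z$.
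- **(H2)** For some $D\ge0$ and $c_0>0$, we have $\rho(B(t,s))\ge c_0s^D$ whenever $t\in Z$ and $0<s\le1$.
- **(H3)** For some $c_1>0$, we have $\langle q(t),v\rangle\ge c_1\operatorname{dist}(t,Z)|v|$ for all $t$ and all $v\in M$. For $t\in Z$, the only zeros of $\langle q(t),\cdot\rangle$ in $M$ are the multiples of $\omega(t)$.

Under (H1), $q$ is Lipschitz. By continuity, $\omega(t)\in M$ and $\langle q(t),\omega(t)\rangle=0$ on $Z$. The first part of (H3) is automatic if $Z=[0,1]$.

Let $T(\mu)=\inf\|\mu-\omega\chi\|$, the infimum being taken over nonnegative scalar measures $\chi$. Our *quadratic order* is

$$\gamma(y)=|y-y^*|_w^2+T(\mu)^2 .$$

We say that $y^*$ has *quadratic descent* if there are $\kappa>0$ and admissible processes $y\to y^*$, $y\neq y^*$, with $J(y)-J(y^*)\le-\kappa\gamma(y)$. A local minimizer has no quadratic descent.

Finally, the *contact* of two cones $M,M'$ along the reference directions is measured by

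$$\Delta(r)=\sup\{\operatorname{dist}(v,M)+\operatorname{dist}(v,M'):\ v\in M\cup M',\ t\in Z,\ |v-\omega(t)|\le r\}.$$

From now on $p=p(D)$ and $\beta=\min\{D,\,2D/(2D+1)\}$, so that

$$(1-\beta)(p-1)=1.\tag{4}$$

## 3. THE MAIN RESULTS

All our examples have the cost

$$J(\mu)=E(\mu)-b\,\mu_2([0,1])^2,\qquad E(\mu)=\int q\,d\mu+|\mu_1-\rho|_w^2,\tag{5}$$

where $\mu_i$ are the components of $\mu$. This is problem (P) with no conventional control, zero initial state, dynamics

$$dz_1=d\mu_1,\qquad dz_2=d\mu_2,\qquad dz_3=(z_1-\rho([0,t]))^2dt+\langle q(t),d\mu\rangle,$$

and $e^0=z_3(1)+(z_1(1)-\rho([0,1]))^2-bz_2(1)^2$. In each example $\omega_1=1$, $\omega_2=0$ and $J(\mu^*)=0$. The adjoint vector is $(0,0,-1)$, so the $q$ in (5) is that of section 2, and

$$\Omega=2|\delta\mu_1|_w^2-2b\,\delta\mu_2([0,1])^2.\tag{6}$$

**Theorem 1** (Lower bound). *Let $D\ge0$. Let $\rho$ be any measure that satisfies (H2) and has a point $\tau\in Z$ with $\rho(B(\tau,s))\le Cs^D$ for all $s>0$. Consider (5) with $b=1$,*

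$$\omega=(1,0,0),\qquad q(t)=(\operatorname{dist}(t,Z),\,|t-\tau|,\,1),$$
$$M_a=\{v\in R^3_+:\ av_2^p\le v_1^{p-1}v_3\},\qquad a>0 .$$

*Then (H1)–(H3) hold, any two of these cones have $\Delta(r)=O(r^p)$, and:*

*(i) for large $a$, $J\ge c\gamma$ near $\mu^*$, so $\mu^*$ is a strict local minimizer;*

*(ii) for small $a$, $\mu^*$ has quadratic descent;*

*(iii) if $D>0$, then (AP) holds for every $a$, and $\Omega=2|\delta\mu|_w^2$ on the critical variations.*

**Theorem 2** (Upper bound). *Consider two problems (P) that differ only in their cones $M$ and $M'$. Let $y^*$ satisfy (H1)–(H3) in both, and let $\Delta(r)=o(r^p)$. Then $y^*$ has quadratic descent in one problem if and only if it has quadratic descent in the other.*

**Remark.** Theorem 1 applies for every $D$. Take $\tau=0$, with $\rho=\delta_0$ if $D=0$ and $\rho=\sum_{j\ge0}2^{-jD}\delta_{2^{-j}}$ otherwise. It follows that any necessary condition which cannot distinguish cones with $\Delta(r)=O(r^p)$ accepts a process with quadratic descent.

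The next theorem gives an explicit term that (AP) omits. Put

$$k_D=\int_0^1(1-t^D)^2dt=\frac{2D^2}{(D+1)(2D+1)},$$

and, for $a,R>0$,

$$K(a,R)=\min_{Y>0}\{Rk_DY+aY^{-D}\}=(D+1)\,a^{\frac1{D+1}}\Big(\frac{Rk_D}{D}\Big)^{\frac D{D+1}}.\tag{7}$$

**Theorem 3** (An additional necessary condition). *Let $y^*$ satisfy (H1) and have no quadratic descent. Let the second derivatives of $f$ be continuous in $(x,u)$ uniformly in $t$. Let $D\ge1/2$, $\tau\in[0,1)$, $v\in R^k$ and $m,R,a>0$ be such that:*

- *$\rho((\tau,\tau+s])=(m+o(1))s^D$ as $s\downarrow0$;*
- *$-H_{xx}(t)[G(t)\omega(t)]^2\le2R$ for almost all $t>\tau$ near $\tau$;*
- *there are vectors $v_r\to v$, as $r\downarrow0$, with $\omega(\tau)+rv_r\in M$ and $\langle q(\tau),rv_r\rangle\le(a+o(1))r^p$.*

*If $\nu\in O^2(\delta\mu)$ and $h=(\xi,\delta u,\delta\mu+v\delta_\tau)$ satisfies the endpoint conditions, then*

$$\Omega(h)+\int q\,d\nu+2K(a/m,R)\ge0.\tag{8}$$

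The measure $\delta\mu+v\delta_\tau$ need not be tangent. The next example shows that the constant in (8) is attained. It also shows that the edge of $M_a$ is not essential when $D\ge3$ is an integer.

**Theorem 4** (Exact threshold). *Let $D\ge3$ be an integer and $a,b>0$. Let $N_a\subset R^4$ be the closed cone generated by the vectors*

$$(1,v_2,v_3,v_4),\qquad |v_2|<1,\qquad v_4\ge\frac{v_3^2}{1-v_2^2}+av_2^{p}.$$

*Consider (5) with this cone and the polynomial data*

$$d\rho=Dt^{D-1}dt,\qquad\omega=(1,0,t,t^2),\qquad q=(t^2,0,-2t,1).$$

*Put $C_0=D/(D-2)$ and $b^*=\big(C_0+1/K(a,1)\big)^{-1}$. Then:*

*(i) (AP) holds if and only if $b\le1/C_0$;*

*(ii) if $b>b^*$, then (8) fails and $\mu^*$ has quadratic descent;*

*(iii) if $b<b^*$, then $\mu^*$ is a strict local minimizer.*

**Remark.** The cones $N_a$ are semialgebraic, their boundaries are analytic near every $\omega(t)$, and any two of them have $\Delta(r)=O(r^{2D+2})$. As $a$ varies, the ratio $b^*C_0$ of the true threshold to that of (AP) takes every value in $(0,1)$.

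**Proof of Theorem 1.** The cone $M_a$ is convex because a weighted geometric mean is concave. Hypotheses (H1)–(H3) follow directly, using $|t-\tau|\ge\operatorname{dist}(t,Z)$. Near $\omega$, one passes from $M_a$ to $M_{a'}$ by changing $v_3$ by $O(v_2^p)$. Write $\varepsilon=\mu_2([0,1])$.

(i) Suppose that $\varepsilon$ is small and $E(\mu)<2\varepsilon^2$. Put $s=4\max\{\varepsilon,\varepsilon^{2/(2D+1)}\}$ and $I=B(\tau,s)$. Since $\int|t-\tau|\,d\mu_2\le2\varepsilon^2$, we have $\mu_2(I)\ge\varepsilon/2$.

Apply (2) to the piecewise linear function equal to $1$ on $I$ and to $0$ outside $B(\tau,2s)$. This gives

$$\mu_1(B(\tau,s))\le\rho(B(\tau,2s))+Cs^{-1/2}|\mu_1-\rho|_w.\tag{9}$$

As $\varepsilon\le s^{D+1/2}$, it follows that $\mu_1(I)\le Cs^D\le C\varepsilon^\beta$. Now $\mu(I)\in M_a$, so (4) yields

$$E(\mu)\ge\mu_3(I)\ge a(\varepsilon/2)^p(C\varepsilon^\beta)^{1-p}=ca\,\varepsilon^2,$$

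with $c$ independent of $a$. This is a contradiction for large $a$.

Thus $E\ge2\varepsilon^2$ and $J\ge E/2$ near $\mu^*$. There we also have $\gamma\le C(|\mu_1-\rho|_w^2+\varepsilon^2+\|\mu_3\|^2)\le CE$.

(ii) Fix a small $\zeta>0$. For $\varepsilon\downarrow0$, put

$$s=\zeta\max\{\varepsilon,\varepsilon^{2/(2D+1)}\},\quad I=B(\tau,s),\quad\eta=\rho(I),\quad v=(\eta,\varepsilon,a\varepsilon^p\eta^{1-p}).$$

Then $v\in M_a$. Since $\eta\ge c_0\zeta^D\varepsilon^\beta$, we have $v_3\le aC_\zeta\varepsilon^2$.

If $D\le1/2$, replace $\mu^*|_I$ by $(v/\eta)\rho|_I$, which gives $E\le s\varepsilon+v_3$. If $D>1/2$, replace it by $v\delta_\tau$, which gives $E\le2s\eta^2+v_3$. In both cases $\|\mu-\mu^*\|\to0$ and $E\le(C\zeta+aC_\zeta)\varepsilon^2$. Choosing first $\zeta$ and then $a$ small, we obtain $J\le-\varepsilon^2/2$, while $\gamma\le C\varepsilon^2$.

(iii) A tangent measure has $\delta\mu_2\ge0$, $\delta\mu_3\ge0$, and $\delta\mu_1\ge0$ off $Z$. If it is critical, then $\int q\,d\delta\mu=0$. Hence $\delta\mu_3=0$ and $\delta\mu_2$ is concentrated at $\tau$.

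For $D>0$ we have $\mu^*(\{\tau\})=0$, so $\delta\mu(\{\tau\})\in M_a$. This forces $\delta\mu_2=0$. The assertion follows from (6), because the curvature term is nonnegative. ∎

Theorems 2 and 3 use some standard estimates, valid under (H1) for $y,y'$ near $y^*$. Integrating $G\,d(\mu-\mu')$ by parts and applying Gronwall's inequality, we get

$$\|x-x'\|_{L_2}+|x(1)-x'(1)|\le C|y-y'|_w.$$

Let $L(y)=l(x_0,x(1))$. The adjoint equation gives

$$L(y)-L(y^*)=\int q\,d\mu+Q(y),\tag{10}$$

where $Q$ is the first-order Taylor remainder of $l$, minus the integral of that of $H$ in $(x,u)$. Since the second derivatives are bounded,

$$|Q(y)-Q(y')|\le C\big(|y-y^*|_w+|y'-y^*|_w\big)|y-y'|_w.\tag{11}$$

The same argument gives (11) for the remainder of the linearization of $F$.

By normality, some finite-dimensional space $V$ of variations $(\xi,\delta u,0)$ is mapped isomorphically onto the constraint space by $F'(y^*)$. The contraction principle then provides, for $y$ near $y^*$ and each small vector $F_0$, an element $z\in V$ with

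$$F(y+z)=F_0,\qquad|z|\le C|F(y)-F_0|.\tag{12}$$

**Proof of Theorem 2.** Let $y\to y^*$ be admissible for $M$, with $J(y)-J(y^*)\le-\kappa\varepsilon^2$, where $\varepsilon^2=\gamma(y)$. Then $L(y)\le L(y^*)$, so (10) and (11) give $\int q\,d\mu\le C\varepsilon^2$.

For a small $\zeta>0$, replace $\mu$ by the measure $\mu'$ given by Theorem 5 below. Then restore the value $F(y)$ by (12). The resulting processes $y'\to y^*$ are admissible for $M'$ and satisfy

$$|y'-y|_w\le C\zeta\varepsilon,\qquad\gamma(y')\le C\varepsilon^2.$$

As $F(y')=F(y)$, (10) and (11) yield

$$J(y')-J(y)=L(y')-L(y)\le C\zeta\varepsilon^2 .$$

Here $C$ does not depend on $\zeta$. Taking $C\zeta<\kappa/2$ gives quadratic descent for $M'$. The converse follows by symmetry. ∎

**Proof of Theorem 3.** The hypotheses imply $\langle q(\tau),v\rangle=0$. Thus $L'(y^*)h=\int q\,d\delta\mu\ge0$. Together with the endpoint conditions, this gives $\int q\,d\delta\mu=0$ and $\langle(\lambda^1,\lambda^2),F'(y^*)h\rangle=0$.

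Take $\mu^\varepsilon$ from (3) and fix $Y>0$. Define $s$ by $m^2s^{2D+1}=Y\varepsilon^2$, and put $I=(\tau,\tau+s]$, $\eta=\rho(I)$, $r=\varepsilon/\eta$. Both $\eta$ and $r$ tend to zero. The measure

$$\mu=\mu^\varepsilon|_{[0,1]\setminus I}+\eta\big(\omega(\tau)+rv_r\big)\delta_\tau$$

belongs to $\mathcal M$ and tends to $\mu^*$. Since $\varepsilon^p\eta^{1-p}=(m^{-1}Y^{-D}+o(1))\varepsilon^2$,

$$\int q\,d\mu\le\Big(\tfrac12\int q\,d\nu+\frac amY^{-D}+o(1)\Big)\varepsilon^2 .\tag{13}$$

Let $w(t)=\rho((t,\tau+s])$ on $[\tau,\tau+s]$, and $w=0$ elsewhere. Then

$$\|w\|_{L_1}\le\eta s=o(\varepsilon),\qquad\|w\|_{L_2}^2=(k_DY+o(1))\varepsilon^2 .$$

The intervals $I$ decrease to the empty set, so $\|(\mu^\varepsilon-\mu^*)|_I\|=o(\varepsilon)$. Since $G$ and $\omega$ are Lipschitz, Gronwall's inequality shows that the trajectory of $(x_0^*+\varepsilon\xi,u^*+\varepsilon\delta u,\mu)$ satisfies, uniformly in $t>0$,

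$$x-x^*=\varepsilon\,\delta x+G\omega w+o(\varepsilon),$$

where $\delta x$ corresponds to $h$.

By (12), a correction of size $o(\varepsilon)$ produces an admissible process $y$ with $F(y)=\varepsilon F'(y^*)h$. For this process, $J(y)=L(y)$ and $\gamma(y)=O(\varepsilon^2)$. In the second-order expansion of $Q$, the terms mixing $w$ and $h$ are $O(\varepsilon\|w\|_{L_1})$. Therefore

$$Q(y)\le\big(\tfrac12\Omega(h)+Rk_DY+o(1)\big)\varepsilon^2 .$$

Add (13) and choose the minimizing $Y$. By (10), failure of (8) would give quadratic descent. ∎

**Proof of Theorem 4.** The function $v_3^2/A$ is jointly convex and nonincreasing in $A>0$, and $1-v_2^2$ is concave. Hence $N_a$ is convex. It is pointed, since its elements satisfy $v_1\ge|v_2|$, $v_4\ge0$ and $v_1v_4\ge v_3^2$.

For $\mu\in\mathcal M$, write $\mu_2=\theta\mu_1$. The identity

$$\min_{v_3}\Big\{t^2-2tv_3+\frac{v_3^2}{1-v_2^2}\Big\}=t^2v_2^2$$

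gives

$$\int q\,d\mu\ge\int(t^2\theta^2+a\theta^p)\,d\mu_1 .\tag{14}$$

It also shows that $\langle q(t),\cdot\rangle$ is nonnegative on $N_a$ and vanishes only on the ray of $\omega(t)$. Note that $\int t^{-2}d\rho=C_0$. We abbreviate $K=K(a,1)$.

(i) and (ii). Let $\delta\mu$ be critical and $\nu\in O^2(\delta\mu)$. Apply (14) to the measures (3), and use the Cauchy–Schwarz inequality on $(r,1]$. In the limit,

$$\int q\,d\nu\ge2\,\delta\mu_2((r,1])^2/C_0\qquad(r>0).$$

The measure $\langle q,d\delta\mu\rangle$ is nonnegative with total mass zero, and $\delta\mu(\{0\})\in N_a$. Hence $\delta\mu_2(\{0\})=0$. Letting $r\downarrow0$ and using (6), we obtain (AP) for $b\le1/C_0$.

Conversely, let $g=\min\{t^{-2},n\}$, $\delta\mu=(0,g,0,0)\rho$ and $\nu=(0,0,0,2t^2g^2)\rho$. Then $\nu\in O^2(\delta\mu)$, because (3) holds with the remainder $(0,0,0,C_n\varepsilon^4)\rho$. As $n\to\infty$, the left side of (AP) tends to $2C_0(1-bC_0)$. This proves (i).

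Now use the same $\delta\mu$ and $\nu$ in Theorem 3, with $\tau=0$, $m=R=1$ and

$$v_r=(0,\,1/K,\,0,\,aK^{-p}r^{p-1}).$$

The coefficient of $r^p$ is $aK^{-p}$, and $K(aK^{-p},1)=1/K$ by (7). As $n\to\infty$, the left side of (8) tends to $2(1-b/b^*)/b^*$. This proves (ii).

(iii) Suppose that $\mu\to\mu^*$, $\mu\ne\mu^*$ and $J(\mu)\le0$. Put $\varepsilon=|\mu_2([0,1])|$, so that $E\le b\varepsilon^2$. Since $E$ vanishes only at $\mu^*$, we have $\varepsilon>0$. Fix $\zeta\in(0,1)$ and put

$$s=\varepsilon^{2/(2D+1)},\quad\eta=\mu_1([0,\zeta s]),\quad\varepsilon_1=|\mu_2([0,\zeta s])|,\quad\varepsilon_2=|\mu_2((\zeta s,1])|.$$

By (9), $\eta\le Cs^D$. The primitive of $\mu_1$ is nondecreasing, so

$$|\mu_1-\rho|_w^2\ge\int_{\zeta s}^1(\eta-t^D)_+^2dt\ge k_D\eta^{2+1/D}-C\zeta\varepsilon^2 .$$

By Jensen's inequality, the part of (14) over $[0,\zeta s]$ is at least $a\varepsilon_1^p\eta^{1-p}$, read as zero if $\varepsilon_1=0$. By (7), with $Y=\eta^{2+1/D}/\varepsilon_1^2$, these two contributions add up to at least $K\varepsilon_1^2-C\zeta\varepsilon^2$.

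Next, apply (2) to $\max\{t,\zeta s\}^{-2}$. Since $\varepsilon s^{-5/2}=s^{D-2}\to0$,

$$\int_{(\zeta s,1]}t^{-2}d\mu_1\le C_0+C\varepsilon(\zeta s)^{-5/2}=C_0+o(1).$$

So the remaining part of (14) is at least $\varepsilon_2^2/(C_0+o(1))$. As $\varepsilon_1+\varepsilon_2\ge\varepsilon$,

$$E\ge K\varepsilon_1^2+\frac{\varepsilon_2^2}{C_0+o(1)}-C\zeta\varepsilon^2\ge\big(b^*-C\zeta-o(1)\big)\varepsilon^2 .$$

For small $\zeta$, this contradicts $E\le b\varepsilon^2$. ∎

## 4. AN APPROXIMATION PRINCIPLE

**Theorem 5.** *Assume the hypotheses of Theorem 2. Let sequences $\mu\in\mathcal M$ and $\varepsilon\downarrow0$ satisfy*

$$\|\mu-\mu^*\|\to0,\quad|\mu-\mu^*|_w\le\varepsilon,\quad T(\mu)\le\varepsilon,\quad\int q\,d\mu=O(\varepsilon^2).$$

*Then there is $C$ with the following property. For each $\zeta\in(0,1)$, there are $M'$-valued measures $\mu'$ such that $\|\mu'-\mu^*\|\to0$ and, eventually,*

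$$|\mu'-\mu|_w\le C\zeta\varepsilon,\qquad T(\mu')\le C\varepsilon,\qquad\int q\,d\mu'\le\int q\,d\mu+C\zeta\varepsilon^2.\tag{15}$$

**Proof.** We first make the angle between the measure and $\omega$ uniformly small, and then project onto $M'$. After rescaling $\rho$, we may assume $|\omega|=1$. Let $\ell>0$ be a Lipschitz constant for $q$ and $\omega$. Constants $C$ without a subscript do not depend on $\zeta$.

*Step 1: reduction to measures on $Z$.* Write $\mu=v|\mu|$ with $|v|=1$. For each $\chi\ge0$ we have $\||\mu|-\chi\|\le\|\mu-\omega\chi\|$. Hence

$$\int|v-\omega|\,d|\mu|\le2T(\mu).\tag{16}$$

Let $\pi$ be a Borel nearest-point map onto $Z$, and put $d(t)=|t-\pi(t)|$. By (H3), $\int d(t)\,d|\mu|=O(\varepsilon^2)$.

Fix $r>0$ with $\ell(1+\ell)r\le c_1$. By (H3) and compactness, $\langle q(t),v(t)\rangle$ is bounded away from zero where $d(t)+|v(t)-\omega(t)|\ge r$. This part of $\mu$ therefore has mass $O(\varepsilon^2)$, and we delete it. At the remaining times,

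$$\langle q(t)-q(\pi(t)),v(t)\rangle\ge d(t)\big(c_1-\ell\,|v(t)-\omega(\pi(t))|\big)\ge0 .$$

Let $\hat\mu\in\mathcal M$ be the image under $\pi$ of the remaining measure. Then $\int q\,d\hat\mu\le\int q\,d\mu$.

The mass that is moved is at most $|\mu|([0,1]\setminus Z)\le\|\mu-\mu^*\|$. The move therefore changes the primitive by $o(1)$ uniformly. It changes the primitive by $O(\varepsilon^2)$ in $L_1$, and not at all at $t=1$. Together with (16), this gives

$$\|\hat\mu-\mu^*\|\to0,\qquad|\hat\mu-\mu|_w=o(\varepsilon),\qquad T(\hat\mu)\le C\varepsilon .$$

*Step 2: reduction of the angle.* Now write $\hat\mu=v\chi$, with $\chi=|\hat\mu|$. Put $\theta=v-\omega$ and $S=\int|\theta|\,d\chi$. By (16), $S\le C\varepsilon$. To have some mass along $\omega$ in reserve, pass to

$$\bar\mu=(1-\zeta)\hat\mu+\zeta\mu^*,\qquad\bar\chi=(1-\zeta)\chi+\zeta\rho .$$

This does not increase the integral of $q$, and $|\bar\mu-\hat\mu|_w\le C\zeta\varepsilon$.

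Put $s=\varepsilon^{2/(2D+1)}$ if $D>1/2$, and $s=\zeta\varepsilon$ otherwise. In both cases put $\eta=c_0\zeta s^D$, so that $\eta=c_\zeta\varepsilon^\beta$. For $t\in Z$, let $\rho_t$ be the restriction of $\rho$ to $B(t,s)$, normalized to mass one. By (H2),

$$\eta\rho_t\le\zeta\rho.\tag{17}$$

We construct $\tilde\mu\in\mathcal M$ such that

$$\|\tilde\mu-\bar\mu\|\to0,\quad|\tilde\mu-\bar\mu|_w\le C\zeta\varepsilon,\quad\int q\,d(\tilde\mu-\bar\mu)\le C\zeta\varepsilon^2,\tag{18}$$

and such that, for a nonnegative measure $\tilde\chi$ on $Z$,

$$\tilde\mu=(\omega+\tilde\theta)\tilde\chi,\qquad|\tilde\theta|\le C\varepsilon/\eta,\qquad\int|\tilde\theta|\,d\tilde\chi\le C\varepsilon.\tag{19}$$

If $S=0$, take $\tilde\mu=\bar\mu$. Otherwise there are two cases.

*The case $D>1/2$.* We gather mass at the times where $\theta\ne0$. Let $P$ be the probability measure $|\theta|\chi/S$, and put

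$$\tilde\chi=\bar\chi+\eta\int(\delta_t-\rho_t)\,dP(t),\qquad\tilde\mu=\omega\tilde\chi+(1-\zeta)\theta\chi .$$

By (17), $\tilde\chi\ge(1-\zeta)\chi+\eta P$. This proves both $\tilde\mu\in\mathcal M$ and (19).

The difference $\tilde\mu-\bar\mu$ is carried by $Z$ and directed along $\omega$, so the integral of $q$ is unchanged. Its total variation is at most $2\eta$, which tends to zero. Finally, $|\omega(\delta_t-\rho_t)|_w\le C\sqrt s$, so

$$|\tilde\mu-\bar\mu|_w\le C\eta\sqrt s\le C\zeta\varepsilon .$$

*The case $D\le1/2$.* We spread the large angles over the reserve. The set $A=\{|\theta|>S/\eta\}$ has $\chi(A)\le\eta$. Put $\tilde\chi=\bar\chi$ and

$$\tilde\mu=\omega\bar\chi+(1-\zeta)\Big(\theta\chi|_{Z\setminus A}+\int_A\big(v(t)-\omega(\cdot)\big)\rho_t\,d\chi(t)\Big).$$

By (17), $\int_A\rho_t\,d\chi(t)\le\zeta\rho$. The reserve thus covers the subtracted multiple of $\omega$, and $\tilde\mu\in\mathcal M$.

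On $B(t,s)$ we have $|v(t)-\omega(\cdot)|\le|\theta(t)|+\ell s$. So the last integral has total variation at most $S+\ell s\eta\le C\varepsilon$, and by (17) its variation measure is at most $(C\varepsilon/\eta)\zeta\rho$. Since $|\theta|\le S/\eta$ off $A$, we obtain (19). We also obtain $\|\tilde\mu-\bar\mu\|\le C\varepsilon$.

Next,

$$\big|(v(t)-\omega(\cdot))\rho_t-\theta(t)\delta_t\big|_w\le C\big(|\theta(t)|\sqrt s+s\big).$$

Hence $|\tilde\mu-\bar\mu|_w\le C(S\sqrt s+\eta s)$, which is eventually at most $C\zeta\varepsilon$.

For $t,t'\in Z$ with $|t-t'|\le s$, the maximum principle gives

$$\langle q(t'),\omega(t)\rangle\le\langle q(t')-q(t),\,\omega(t)-\omega(t')\rangle\le\ell^2s^2 .$$

Consequently,

$$\langle q(t'),v(t)-\omega(t')\rangle-\langle q(t),\theta(t)\rangle\le\ell s|\theta(t)|+\ell^2s^2.$$

The integral of $q$ thus increases by at most $\ell sS+\ell^2s^2\eta\le C\zeta\varepsilon^2$. This proves (18).

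*Step 3: projection.* Replace the density $\omega+\tilde\theta$ in (19) by its nearest point in $M'$, and call the resulting measure $\mu'$. We have $|\tilde\theta|\le C_\zeta\varepsilon^{1-\beta}\to0$. The contact hypothesis and (4) therefore give, for fixed $\zeta$,

$$\|\mu'-\tilde\mu\|\le\int\Delta(|\tilde\theta|)\,d\tilde\chi\le o(1)\,\varepsilon^{(1-\beta)(p-1)}\int|\tilde\theta|\,d\tilde\chi=o(\varepsilon^2).$$

Combining this with the estimates of Steps 1 and 2 proves (15). ∎
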